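# Which Min-Sum Problems Have an LP Relaxation as Hard as Any Linear Program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Průša and Werner showed that the LP relaxation of the Potts min-sum problem is as hard as the general linear program, and later proved the same for several other individual problems. We extend their theorem to a dichotomy covering every finite set of finite-valued cost functions, with any number of labels, any arities, and no assumption on the available unary costs. Either the general linear program reduces to the LP relaxation in linear time, already on unweighted instances of bounded degree, or the relaxation always has an optimal solution whose denominators are bounded by a constant. It is decidable which case occurs. For pairwise costs with arbitrary unary costs we give an explicit criterion, and the second case is then solved by one minimum cut. In particular, the hardness of the Potts metric is shared by every metric that does not embed in a line.

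**Keywords:** discrete energy minimization, valued constraint satisfaction, linear programming relaxation, dichotomy, Potts model, metric labeling, 0-extension.

## 1 Introduction

In the *min-sum problem*, also called valued constraint satisfaction or discrete energy minimization, one minimizes a sum of functions of a few discrete variables each. Many algorithms for it rest on its basic LP relaxation [15,16], so it matters how quickly this relaxation can be solved. For pairwise costs on two labels, the relaxation is half-integral and one minimum cut solves it [1].

With three labels the situation changes. Průša and Werner reduced the general linear program to the relaxation, first with unrestricted costs [9] and then with attractive Potts costs [10]. They later improved the Potts reduction and treated further problems [11,12]. Ding, Kyng and Zhang proved a result of the same kind for two-commodity flow [4]. Each of these reductions is designed for its particular problem. They leave open the question that motivates [10]: which subclasses of the min-sum problem escape this hardness?

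We answer this question for all subclasses given by a finite set of finite-valued cost functions. A linear-time encoding of linear programs of the kind used in [9–12] is impossible if the relaxation always has optimal solutions with bounded denominators. Our main result (Theorem 4) is that *this is the only obstruction*. We also describe the solutions in the bounded case and show that the two cases can be told apart algorithmically (Theorem 6). Explicit consequences follow for pairwise problems, metric labeling and 0-extension (Theorem 7, Corollary 8, Theorem 9).

The closest classification is that of Thapper and Živný [14], who proved that for finite-valued costs either the relaxation is always tight or the non-relaxed problem is NP-hard. It does not determine the difficulty of the relaxation: maximum cut and the Potts problem are both NP-hard, but they fall on different sides of our dichotomy. For the duals of multiflow problems, bounded denominators were characterized by Karzanov [6] and Hirai [5].

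The main difficulty is that the gadgets of [10] use arbitrary unary costs, which a general set of cost functions does not supply. We show by a fixed-point argument that every instance has an optimal solution supported on label sets where enough unary costs can be simulated (§5). On these sets, either the equation $x+y+z=1$ can be expressed, which suffices for the reduction (§4), or the optimum can be moved to the centers of cubes (§6).

## 2 Languages and Their LP Relaxation

Let $K$ be a finite set of *labels*. A *language* $\Gamma$ is a finite family of functions $f\colon K^r\to\mathbb Q$, where the arity $r$ may depend on $f$. An *instance* has a set $V$ of *objects* and a list of *terms*. Term $t$ has a rational weight $w_t\ge0$, a function $f_t\in\Gamma$ and a scope $(u_{t1},\dots,u_{tr})$ of objects. The min-sum problem is

$$\min_{\mathbf k\in K^V}\ \sum_t w_t f_t(k_{u_{t1}},\dots,k_{u_{tr}}).\tag{1}$$

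Let $\Delta(S)$ be the set of probability distributions supported in $S\subseteq K$, and let $\delta_k$ be the point mass at $k$. For a function $h$ on labels, $h(\mu)$ denotes its expectation under $\mu$. Let $\hat f(\mu_1,\dots,\mu_r)$ be the least expectation of $f$ over all *couplings*, that is, distributions on $K^r$ with marginals $\mu_1,\dots,\mu_r$. The function $\hat f$ is convex and piecewise linear. The *LP relaxation* of (1) is

$$\min_{\boldsymbol\mu\in\Delta(K)^V}\ \sum_t w_t\hat f_t(\mu_{u_{t1}},\dots,\mu_{u_{tr}}).\tag{2}$$

This is the usual program over the local marginal polytope, with all but the unary *pseudomarginals* $\mu_u(k)$ minimized out. A scope may repeat an object, in which case each position has its own coordinate in the coupling. Our hard instances will have no repetitions.

We use two standard facts.

**(F1)** If the incidence graph of objects and terms is a forest, the optimal set of (2) is the convex hull of the optimal labelings [15]. This remains true if each object is restricted to a subset of labels.

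**(F2)** If $F,G$ are convex piecewise linear functions on a polytope, then for large $M$ the minimizers of $F+MG$ are the minimizers of $F$ on $\operatorname{argmin}G$.

Let $\Gamma'$ be a language on $K'$ with one function $f'$ of the same arity for each $f\in\Gamma$. A *morphism* $\Gamma\to\Gamma'$ is a map $\alpha\colon K\to\Delta(K')$ with

$$\hat f'(\alpha(k_1),\dots,\alpha(k_r))\le f(k_1,\dots,k_r)\qquad\text{for all }f\in\Gamma,\ \mathbf k\in K^r.\tag{3}$$

We extend $\alpha$ linearly to $\Delta(K)$. Convexity gives $\hat f'(\alpha\mu_1,\dots,\alpha\mu_r)\le\hat f(\mu_1,\dots,\mu_r)$, so morphisms compose and do not increase the objective of (2). We call $\Gamma$ *rigid* if its only morphism to itself is the identity $k\mapsto\delta_k$. For example, a language containing the indicator functions of all labels is rigid.

## 3 Summary of Results

We consider the following function problems. The language $\Gamma$ is fixed, and constants in $\mathcal O(\cdot)$ may depend on it.

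**Problem:** MinSum$(\Gamma)$-LP
*Instance:* An instance over $\Gamma$ with integer weights.
*Solution:* An optimal solution of (2).

**Problem:** LinIneq
*Instance:* $\mathbf A\in\mathbb Z^{m\times n}$, $\mathbf b\in\mathbb Z^m$.
*Solution:* A point of $P=\{\mathbf x\mid\mathbf{Ax}=\mathbf b,\ \mathbf x\ge\mathbf0\}$, or a report that $P$ is empty.

**Problem:** LinProg
*Instance:* $\mathbf A,\mathbf b$ as above and $\mathbf c\in\mathbb Z^n$.
*Solution:* A minimizer of $\mathbf c^\top\mathbf x$ over $P$, or a report of infeasibility or unboundedness.

**Instance Sizes.** We use the sparse measure of [10]. The size $N$ of a linear system or program is the sum of $\lceil\log_2(|a|+1)\rceil$ over its coefficients $a$. We assume that $\mathbf A$ has no zero row or column. Indices have unit cost; writing them in binary adds a logarithmic factor.

**Existing Results.** The theorem we improve, and its later strengthening, are as follows.

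**Theorem 1 ([10]).** *LinIneq reduces in linear time, and LinProg in quadratic time, to the LP relaxation of the Potts problem with three labels.*

**Theorem 2 ([11,12]).** *LinProg reduces in linear time, up to the cost of indices, to the LP relaxations of the Potts problem and of several other problems, including multiway cut, set cover, facility location and maximum satisfiability.*

**Contributions.** We first specify the form of our reductions.

**Definition 3.** A language is *universal* if there are an integer $p$, a function $g\colon K\to\mathbb Q$ and an $\mathcal O(N)$-time algorithm that maps $(\mathbf A,\mathbf b)$ to an instance and sets $V_1,\dots,V_n$ of $p$ objects each, with the following properties.

* **(U1)** If $P\neq\emptyset$, then for every optimal solution $\boldsymbol\mu$ of (2), the point with coordinates $x_j=4^N\sum_{u\in V_j}g(\mu_u)$ lies in $P$. If $P$ is also bounded, all its points arise in this way.
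* **(U2)** All weights are 1, each object occurs in $\mathcal O(1)$ terms, no scope repeats an object, and two terms share at most one object.

A language has *bounded denominators* if there is an integer $q$ such that, for every instance, (2) has an optimal solution whose pseudomarginals are multiples of $1/q$.

**Theorem 4.** *Every language is either universal or has bounded denominators, and no language has both properties.*

**Corollary 5.** *Unless $\Gamma$ has bounded denominators, LinIneq and LinProg reduce in linear time to MinSum$(\Gamma)$-LP restricted to instances satisfying (U2). The answer is recovered by $\mathcal O(N)$ arithmetic operations.*

*Proof.* For LinIneq, compute $\mathbf x$ as in (U1) and test whether $\mathbf x\in P$. For LinProg, encode two systems side by side. The first describes $P$. The second consists of the primal constraints, the dual constraints and the equality of the two objectives. Both have size $\mathcal O(N)$ in standard form. A solution of the second gives an optimum, and if only the first is solvable, the program is unbounded. □

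**Theorem 6.** *If $\Gamma$ is rigid and not universal, then (2) always has an optimal solution in which each $\mu_u$ is uniform on a set whose size is a power of two. It is decidable whether a given language, rigid or not, is universal.*

Thus, for a rigid language, a single instance whose unique optimum contains the number $1/3$ proves universality. Half-integrality would be too strong a conclusion in Theorem 6 (see §6.4).

Next, suppose that $\Gamma$ consists of pairwise functions and the indicators of all labels. Then every unary cost is available up to a constant, as in [10]. A *difference* is a function $f(\cdot,l)-f(\cdot,l')$ or $f(l,\cdot)-f(l',\cdot)$ with $f\in\Gamma$. A *threshold set* is a set $\{k\mid h(k)<\tau\}$ other than $\emptyset$ and $K$, where $h$ is a difference and $\tau\in\mathbb Q$ is not a value of $h$. Complements of threshold sets are threshold sets. Three labels form a *separated triple* if each of them lies in a threshold set that avoids the other two.

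**Theorem 7.** *Such a language is universal if it has a separated triple. Otherwise it has bounded denominators, and MinSum$(\Gamma)$-LP reduces in linear time to one minimum cut.*

**Corollary 8.** *Metric labeling with a fixed rational metric $d$ is universal if and only if $d$ does not embed isometrically in the real line.*

The relaxation here is that of [2]. The Potts metric on three or more labels is a special case, and so is $\min\{|k-l|,\tau\}$ on $\{1,\dots,n\}$ for $n\ge3$ and $0<\tau<n-1$.

The *0-extension* language of a metric $d$ contains only $d$ and the unary functions $d(a,\cdot)$, $a\in K$. Let $I(a,b)=\{k\mid d(a,k)+d(k,b)=d(a,b)\}$. A *median* of $a,b,c$ is a label in $I(a,b)\cap I(b,c)\cap I(a,c)$.

**Theorem 9.** *If some three labels have no median, the 0-extension language of $d$ is universal.*

This covers the shortest-path metric of every connected non-bipartite graph. Complete graphs give multiway cut.

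Theorems 4 and 6 are proved in §4–§6, and the explicit criteria in §7.

## 4 Encoding a Polyhedron

We say that $\Gamma$ *defines* a relation $R\subseteq K^r$ if some instance has distinct objects $u_1,\dots,u_r$ such that, as $\boldsymbol\mu$ ranges over the optimal solutions of (2), the tuples $(\mu_{u_1},\dots,\mu_{u_r})$ form the convex hull of $\{(\delta_{k_1},\dots,\delta_{k_r})\mid\mathbf k\in R\}$. A *one-in-three relation* has the form

$$\{\,\mathbf k\in T_1\times T_2\times T_3\mid z_1(k_1)+z_2(k_2)+z_3(k_3)=1\,\},\tag{4}$$

where $T_i\subseteq K$ and the functions $z_i\colon T_i\to\{0,1\}$ are non-constant.

**Proposition 10.** *A language that defines every singleton $\{k\}$ and some one-in-three relation is universal.*

This section proves the proposition. The method of scaling the polyhedron and building its equations from additions is that of [9,12].

### 4.1 Elementary Constructions

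An object $u$ of *type* $i$ will have $\mu_u\in\Delta(T_i)$, and its *value* is $z_i(\mu_u)$. Choose labels $k_i^0,k_i^1\in T_i$ with values 0 and 1. Their mixtures realize every value in $[0,1]$.

* **ZERO** fixes an object of type $i$ to $k_i^0$.
* **ONE** is an instance defining (4). It forces three objects to have types 1, 2, 3 and values with sum 1. It imposes nothing else. Indeed, given such $\mu_1,\mu_2,\mu_3$, pick $i$ with probability $z_i(\mu_i)$, then sample $\mu_i$ conditioned on $z_i=1$ and each other $\mu_j$ conditioned on $z_j=0$. This is a coupling supported in (4).
* **VAR** represents a number $y\in[0,1]$ by objects $u_i,\bar u_i$ of type $i$, for $i=1,2,3$. For each ordered pair $i\ne j$, it applies ONE to $u_i$, $\bar u_j$ and a new ZERO object of the remaining type. The six equations say that all $u_i$ have a common value $y$ and all $\bar u_i$ have value $1-y$.
* **ADD** enforces $y+y'=y''$ by applying ONE to the objects $u_1,u_2',\bar u_3''$ of the respective VAR constructions.

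The equations $y=0$ and $y=1$ are enforced by applying ZERO to $u_1$ and $\bar u_1$, respectively.

### 4.2 The Encoding Algorithm

We translate $(\mathbf A,\mathbf b)$ into a system of equations $y+y'=y''$, $y=0$ and $y=1$ over $[0,1]$.

1. Obtain $\tau=4^{-N}$ from 1 by $2N$ equations of the form $y+y=y'$. Introduce variables $y_j$, which stand for $\tau x_j$.
2. Using positive and negative parts, write row $i$ as
$$\sum_j a_{ij}^+y_j+b_i^-\tau=\sum_j a_{ij}^-y_j+b_i^+\tau .$$
Evaluate each product by doubling and adding along the binary digits of its coefficient. Add up each side and equate the results by an equation $y+0=y'$.
3. Replace each frequently used variable by a chain of equal copies, using a new zero in each equation $y+0=y'$. Every variable now occurs $\mathcal O(1)$ times.

The system has $\mathcal O(N)$ equations, and each of its solutions gives a point $\mathbf y/\tau\in P$.

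Conversely, let $\rho_i\geq 1$ be the $\ell_1$-norm of row $i$ of $[\mathbf A\,|\,\mathbf b]$. Then $\prod_i\rho_i\le2^N$, so by Cramer's rule all vertices of $P$ lie in $[0,2^N]^n$. For any point of $P$ in this box, the intermediate values in row $i$ are at most $\rho_i2^N\tau\le1$. Hence every such point extends to a solution of the system.

Now replace the variables and equations by elementary constructions. If $P\neq\emptyset$, then $P$ has a vertex, so all copies of ZERO and ONE can attain their minima simultaneously. The optimal solutions are therefore exactly those in which they all do. This gives (U1) with $p=1$ and $g=z_1$, extended by zero.

### 4.3 Complexity of Encoding

The construction takes time $\mathcal O(N)$, and each object occurs in $\mathcal O(1)$ terms. Scaling the weights in ZERO and ONE to integers and repeating terms makes all weights 1.

For the rest of (U2) we pass to a cover. Greedily color the pairs (term, position) with colors $1,\dots,C$, where $C=\mathcal O(1)$, so that distinct pairs have distinct colors whenever their terms coincide or share an object. Let $e_{ti}=2^{\text{color}(t,i)}$ and $p=2^{C+1}$. Replace each object $u$ by objects $(u,s)$, $s\in\mathbb Z_p$. Replace each term $t$ by $p$ terms with scopes $((u_{ti},s+e_{ti}))_i$, $s\in\mathbb Z_p$.

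The numbers $2^a-2^b$ with $a\neq b$ in $\{1,\dots,C\}$ are non-zero and distinct modulo $p$. Hence no new scope repeats an object. If two new terms share two objects, then $e_{ti}-e_{tj}\equiv e_{t'i'}-e_{t'j'}$ for the positions concerned. This forces $(t,i)=(t',i')$, so the two terms coincide.

Copying a solution to all $p$ sheets multiplies its cost by $p$. By convexity, averaging a solution of the cover over the sheets gives at most $1/p$ times its cost. So averaging maps the new optimal set onto the old one, and (U1) holds with $g=z_1/p$. This proves Proposition 10. □

## 5 Encoding Unary Costs

### 5.1 Passing to a Rigid Language

The following lemma plays the role that cores play in [14].

**Lemma 11.** *From $\Gamma$ one can compute a rigid language $\Gamma'$ with rational morphisms $\alpha\colon\Gamma\to\Gamma'$ and $\beta\colon\Gamma'\to\Gamma$. If $\Gamma'$ is universal, or has bounded denominators, then the same holds for $\Gamma$.*

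*Proof.* The morphisms $\Gamma\to\Gamma$ form a rational polytope. If $\Gamma$ is not rigid, take a rational morphism $\gamma$ other than the identity and view it as a Markov chain on $K$. It has fewer than $|K|$ recurrent classes $K_1,\dots,K_s$. Let $\sigma_i$ be the stationary distribution of $K_i$, and let $\alpha(k)(i)$ be the probability of absorption in $K_i$ from $k$. These data are rational. The Cesàro limit $\bar\gamma$ of the powers of $\gamma$ is a morphism, and $\bar\gamma(k)=\sum_i\alpha(k)(i)\sigma_i$.

Define $f'(i_1,\dots,i_r)=\hat f(\sigma_{i_1},\dots,\sigma_{i_r})$. Then $\beta(i)=\sigma_i$ is a morphism. To check $\alpha$, take an optimal coupling of $\bar\gamma(k_1),\dots,\bar\gamma(k_r)$. It costs at most $f(\mathbf k)$ and uses only recurrent labels. Replacing labels by their classes gives a coupling of $\alpha(k_1),\dots,\alpha(k_r)$. The cost does not increase, since the classes of a recurrent tuple $\mathbf l$ cost $\hat f(\bar\gamma(l_1),\dots,\bar\gamma(l_r))\le f(\mathbf l)$. Repeating this step yields a rigid language.

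Corresponding instances over $\Gamma$ and $\Gamma'$ have equal optimal values in (2), and both morphisms preserve optimality. By rigidity, $\alpha\beta$ is the identity, so $\alpha$ maps the optimal set over $\Gamma$ onto that over $\Gamma'$. Thus universality transfers by composing $g$ with $\alpha$, and bounded denominators transfer through $\beta$. □

From here to the end of §6.3, $\Gamma$ is rigid.

### 5.2 Stable Sets of Labels

Put $\kappa=|K|$. Let $\Omega$ be the set of maps $\varphi\colon K^\kappa\to\Delta(K)$ such that

$$\hat f(\varphi(\mathbf a_1),\dots,\varphi(\mathbf a_r))\le\frac1\kappa\sum_{j=1}^\kappa f(a_{1j},\dots,a_{rj})\qquad\text{for all }f\in\Gamma,\ \mathbf a_1,\dots,\mathbf a_r\in K^\kappa.\tag{5}$$

These maps are a relaxed form of fractional polymorphisms [3]. The set $\Omega$ is a rational polytope, and it contains $\mathbf a\mapsto\frac1\kappa\sum_j\delta_{a_j}$. Fix $\varphi^*$ in its relative interior and define

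$$\Phi(\mu)=\sum_{\mathbf a\in K^\kappa}\mu(a_1)\cdots\mu(a_\kappa)\,\varphi^*(\mathbf a).$$

A set $S\subseteq K$ is *stable* if it is the support of a fixed point of $\Phi$. Our use of fixed points to turn inequalities into equalities is related to the Markov chain arguments of [8,14].

**Lemma 12.**

*(a) Every instance of (2) has an optimal solution in which all $\mu_u$ have stable supports.*

*(b) Every singleton is stable.*

*(c) If $S$ is stable, then $\varphi(\mathbf a)\in\Delta(S)$ for all $\varphi\in\Omega$ and $\mathbf a\in S^\kappa$.*

*(d) If $S$ is stable and $h\colon S\to\mathbb Q$ satisfies*
$$h(\varphi(\mathbf a))\le\frac1\kappa\sum_jh(a_j)\qquad\text{for all }\varphi\in\Omega,\ \mathbf a\in S^\kappa,\tag{6}$$
*then equality holds throughout (6).*

*Proof.* (a) Draw $\kappa$ independent samples from an optimal coupling of $\mu_1,\dots,\mu_r$ and take expectations in (5) for $\varphi^*$. By convexity, $\hat f(\Phi\mu_1,\dots,\Phi\mu_r)\le\hat f(\mu_1,\dots,\mu_r)$. Applying $\Phi$ at every object therefore maps the optimal set continuously into itself. This set is compact and convex, so Brouwer's theorem gives a fixed point.

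(b) The map $k\mapsto\varphi^*(k,\dots,k)$ is a morphism, so $\Phi(\delta_k)=\delta_k$ by rigidity.

(c) Let $\Phi(\mu)=\mu$ have support $S$. Every $\mathbf a\in S^\kappa$ has a positive coefficient in $\Phi(\mu)$, so $\varphi^*(\mathbf a)(K\setminus S)=0$. A non-negative affine function on $\Omega$ that vanishes at $\varphi^*$ vanishes on all of $\Omega$.

(d) Average (6) for $\varphi^*$ with the weights $\mu(a_1)\cdots\mu(a_\kappa)$. Both sides become $h(\mu)$. So each inequality is tight at $\varphi^*$, and hence on all of $\Omega$. □

We call a function satisfying (6) *harmonic* on $S$. By (d), the harmonic functions form a vector space, which contains the constants. In particular, they can be negated. The next lemma, a variant of the Farkas lemma construction of [3], makes them available as unary costs.

**Lemma 13.** *Let $S$ be stable and let $h\colon K\to\mathbb Q$ be harmonic on $S$. There is an instance with an object $v$ whose optimal value for fixed $\mu_v$ is, after subtracting a constant, at least $h(\mu_v)$ for all $\mu_v$ and equal to $h(\mu_v)$ for $\mu_v\in\Delta(S)$.*

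*Proof.* Take $K^\kappa$ as the set of objects, and let $v=\mathbf a$ be a tuple in $S^\kappa$ that contains every label of $S$. A solution is a map $\psi\colon K^\kappa\to\Delta(K)$. Write the inequalities (5) as $\hat f_t(\psi)\le\gamma_t$. They imply $h(\psi(\mathbf a))\le\frac1\kappa\sum_jh(a_j)$. Each $\hat f_t$ is a maximum of finitely many rational affine functions, so LP duality gives rational $w_t\ge0$ with

$$h(\psi(\mathbf a))-\frac1\kappa\sum_jh(a_j)\le\sum_tw_t(\hat f_t(\psi)-\gamma_t)\qquad\text{for all }\psi.\tag{7}$$

These weights define the instance, and (7) is the required lower bound.

Consider the solutions $\psi_j(\mathbf a')=\delta_{a'_j}$ for $j=1,\dots,\kappa$. Averaged over them, both sides of (7) are zero. So (7) is tight at every $\psi_j$, and by convexity at all their mixtures. These mixtures realize every distribution in $\Delta(S)$ at $v$. □

### 5.3 Tree Relations

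A *tree problem* is an instance over $\Gamma$ whose incidence graph is a forest and in which, in addition, each object $u$ is restricted to a stable set $S_u$ and has a harmonic unary cost. Restricting its optimal labelings to distinct objects $1,\dots,r$ gives a *tree relation* $R\subseteq S_1\times\dots\times S_r$. The ambient stable sets are regarded as part of $R$.

For each stable set $S$, choose a basis $h_1,\dots,h_e$ of its harmonic functions and represent $k\in S$ by the point $(h_1(k),\dots,h_e(k))$. Harmonic functions on $S$ are then exactly the affine functions of these points. All affine functions below are rational.

**Lemma 14.**

*(a) The least cost of a tree problem, as a function of the label of one object $u$, is harmonic on $S_u$.*

*(b) The labels of a stable set are distinct vertices of their convex hull.*

*(c) $\Gamma$ defines every tree relation.*

*Proof.* (a) By elimination from the leaves, it suffices to treat

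$$h(k)=\min_{k_2\in S_2,\dots,k_r\in S_r}\Big(wf(k,k_2,\dots,k_r)+\sum_{i\ge2}h_i(k_i)\Big),\qquad k\in S_1,$$

where the $h_i$ are harmonic. Given $\mathbf a_1\in S_1^\kappa$, choose a minimizer $(a_{2j},\dots,a_{rj})$ for each $a_{1j}$. Let $\varphi\in\Omega$. By Lemma 12(c), every coupling of the $\varphi(\mathbf a_i)$ is supported in $\prod_iS_i$. Together with (5) and (6), this gives

$$h(\varphi(\mathbf a_1))\le w\hat f(\varphi(\mathbf a_1),\dots,\varphi(\mathbf a_r))+\sum_{i\ge2}h_i(\varphi(\mathbf a_i))\le\frac1\kappa\sum_jh(a_{1j}).$$

(b) Suppose that $k\in S$ is the barycenter of some $\lambda\in\Delta(S\setminus\{k\})$. Fix all arguments but one of any $f\in\Gamma$ to arbitrary labels. By (a) and Lemma 12(b), the resulting function is harmonic on $S$, so it has the same value at $k$ and at $\lambda$. Consider the map that sends $k$ to $\lambda$ and fixes the other labels. Using the product coupling and replacing one argument at a time, we see that it satisfies (3). This contradicts rigidity.

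(c) Attach two instances from Lemma 13 to each object $u$. The first is for its harmonic cost, extended by zero. The second is for the indicator of $K\setminus S_u$ and is multiplied by a large $M$. By (F2), the second restricts $\mu_u$ to $\Delta(S_u)$, where the first reproduces the harmonic cost. Now apply (F1). □

By a *face* of a finite point set we mean its intersection with a non-empty face of its convex hull. We need two properties of tree relations.

**(T1)** Tree relations are closed under projection and under taking faces. They are also closed under gluing two relations at one coordinate with the same ambient set, provided the result is non-empty.

**(T2)** The projection $T_i$ of a tree relation $R$ to coordinate $i$ is a face of $S_i$. For every affine $\ell$, the function $k\mapsto\min\{\ell(\mathbf k)\mid\mathbf k\in R,\ k_i=k\}$ is affine on $T_i$.

For (T1), gluing two forests at one object gives a forest. An affine function $\ell$ on $\prod_iS_i$ is a sum of harmonic unary costs, and adding $\varepsilon\ell$ for small $\varepsilon>0$ selects the face of $R$ minimizing $\ell$. For (T2), Lemma 14(a) shows that $T_i$ is the set of minimizers of an affine function. Apply the same lemma before and after adding $\varepsilon\ell$. On $T_i$, the difference of the two affine functions is $\varepsilon$ times the stated minimum.

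## 6 Bounding the Denominators

### 6.1 Equations of Tree Relations

Let $T$ be a face of a stable set $S$. A *bit* of $T$ is a non-constant affine function $z\colon T\to\{0,1\}$ such that

$$\{(k,k')\in T^2\mid z(k)=z(k')\}\subseteq S\times S\tag{8}$$

is a tree relation. If $z$ is a bit, so is $1-z$. We extend bits affinely to $\operatorname{aff}T$.

**Lemma 15.** *Let $R$ be a tree relation with projections $T_1,\dots,T_r$. Suppose that $\sum_ih_i(k_i)=0$ on $R$, where the $h_i$ are affine. Then each $h_i$ is, on $T_i$, a constant plus a linear combination of bits of $T_i$.*

*Proof.* We treat $h_1$. The case $r=1$ is trivial.

*The case $r=2$.* Let $G(k,l)$ be the least cost of the tree problem when the two objects have labels $k,l$. Because all costs are finite, $G$ is finite on $T_1\times T_2$. It induces a regular subdivision of $\operatorname{conv}(T_1\times T_2)$, whose cells are the sets of minimizers of $G-\ell$ on $T_1\times T_2$, for affine $\ell$. Every cell is a tree relation: add $-\ell$ and large multiples of affine functions exposing $T_1$ and $T_2$.

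The relation $R$ is a cell, hence a face of a full-dimensional cell $C$. If $R=C$, then $h_1$ is constant. Otherwise, every equation of $R$ is a linear combination of the equations of the facets of $C$ that contain $R$. It therefore suffices to treat one such facet $W$. It has projections $T_1,T_2$, and within $\operatorname{aff}(T_1\times T_2)$ it satisfies just one non-trivial equation $h_1+h_2=0$, up to scaling. Here $h_1$ is non-constant, since otherwise $h_2$ would be constant as well.

View $W$ as a bipartite graph between $T_1$ and $T_2$. The function $h_1$ is constant on the $T_1$-part of each component, so there are at least two components. Glue copies of $W$ along a long path and project to its ends. This shows that lying in the same component is a tree relation, both on $T_1\times T_1$ and on $T_1\times T_2$.

Let $A$ be the $T_1$-part of any component. By Lemma 14(b), some affine $\ell$ has a unique minimizer on $T_1$, and this minimizer can be chosen in $A$. For $k\in T_i$, let $m_i(k)$ be the minimum of $\ell$ over the $T_1$-part of the component of $k$. By (T2), $m_1$ and $m_2$ are affine. They satisfy $m_1-m_2=0$ on $W$, so $m_1=\lambda h_1+\lambda'$ for some constants $\lambda,\lambda'$. Since $A=\operatorname{argmin}m_1\ne T_1$, the set $A$ is either $\operatorname{argmin}h_1$ or $\operatorname{argmax}h_1$.

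Consequently there are exactly two components. Thus $h_1$ takes two values, and rescaling them to 0 and 1 gives a bit.

*The case $r>2$.* Choose an affine $\ell$ that is injective on $T_2\times\dots\times T_r$. For $k\in T_1$, let $(k,\sigma_2(k),\dots,\sigma_r(k))$ minimize $\ell$ among the tuples of $R$ starting with $k$. By (T2), the minimum value $m(k)$ is affine. These tuples therefore form the face of $R$ minimizing $\ell-m$.

By (T1), the graph of each $\sigma_j$ is a binary tree relation, and by (T2), $h_j\circ\sigma_j$ is affine. The equation $h_j(\sigma_j(k))-h_j(l)=0$ holds on this graph. By the binary case, $h_j\circ\sigma_j$ has the required form. So does $h_1=-\sum_{j\ge2}h_j\circ\sigma_j$. □

### 6.2 A Lemma on 0/1 Polytopes

A non-empty set $Z\subseteq\{0,1\}^n$ has a *tripod* if, on some face of $Z$, three of the coordinates or their complements take exactly the value triples $100,010,001$. Absence of tripods is preserved by taking faces and by deleting or complementing coordinates.

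Call $Z$ *reduced* if no equation of the form

$$z_i=\text{const},\qquad z_i=z_j,\qquad z_i+z_j=1\qquad(i\ne j)\tag{9}$$

holds on it. Any $Z$ can be made reduced, without changing its affine structure, by repeatedly deleting a coordinate determined by such an equation.

**Lemma 16.** *Let $Z\subseteq\{0,1\}^n$ be reduced and have no tripod. Then $\dim Z=n$. If moreover $(\frac12,\dots,\frac12)$ is interior to $\operatorname{conv}Z$, then $Z=\{0,1\}^n$.*

*Proof.* Take a counterexample to the first claim with $n+\dim Z$ least. Deleting any coordinate gives a full-dimensional set. Hence $\dim Z=n-1$, and the equation $\sum_ic_iz_i=c_0$ of $Z$ has $c_i\ne0$ for all $i\geq1$. After complementing coordinates, these $c_i$ are positive, so $Z$ is an antichain. Since $Z$ is reduced, $n\ge3$.

If $n=3$, then $Z$ is an antichain with at least three points. It is therefore $\{100,010,001\}$ or $\{011,101,110\}$, and it has a tripod.

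Let $n\ge4$. A facet of $Z$ has dimension $n-2$, so by minimality, making it reduced deletes exactly two coordinates. Thus its affine hull is given by two equations (9), and $\sum_ic_iz_i=c_0$ is a combination of them. As all $c_i$ are positive, $n=4$ and the two equations are $z_i+z_j=1$ and $z_k+z_l=1$ for a partition of the coordinates into pairs. There are only three such partitions, whereas a three-dimensional polytope has at least four facets. This proves the first claim.

For the second claim, no facet of $Z$ is reduced, so each lies in a hyperplane (9). Hyperplanes of the last two kinds pass through the interior point $(\frac12,\dots,\frac12)$ and cannot support a facet. So all facet inequalities have the form $z_i\ge0$ or $z_i\le1$, and $\operatorname{conv}Z$ is the whole cube. □

### 6.3 Constructing the Optimal Solution

**Proposition 17.** *If no tree relation is a one-in-three relation, then (2) always has an optimal solution in which each $\mu_u$ is uniform on a set whose size is a power of two.*

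*Proof. Step 1: central points.* Let $R$ be a tree relation with projections $T_i$. Let $Z(R)$ be its image under the list of all bits of all the $T_i$. This set has no tripod. Otherwise, take the corresponding face of $R$, glue to it the three relations (8) of the bits concerned, and project to the three new objects. By (T1), this gives a tree relation of the form (4).

Call a point of $\prod_i\operatorname{aff}T_i$ *central* if all bits equal $\frac12$ there. Lemma 16, applied to the reduced form of $Z(R)$, shows that $\operatorname{aff}R$ contains a central point. By Lemma 15, the equations of $R$ depend only on the bits. Hence $\operatorname{aff}R$ contains *all* central points.

*Step 2: a lower bound.* Given an instance, take an optimal solution with stable supports $S_u$, using Lemma 12(a). Let $\check f_t$ be the lower convex envelope of $f_t$ on $\operatorname{conv}\prod_iS_{u_{ti}}$, with labels represented as in §5.3. Consider

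$$\min\Big\{\sum_tw_t\check f_t(\boldsymbol\xi_t)\ \Big|\ \xi_u\in\operatorname{conv}S_u\text{ for all }u\Big\},\qquad\boldsymbol\xi_t=(\xi_{u_{ti}})_i.\tag{10}$$

Taking barycenters of our optimal solution and its couplings shows that the value of (10) is at most that of (2).

Let $\boldsymbol\xi$ be a vertex of the optimal set of (10). Let $T_u$ be the face of $S_u$ with $\xi_u\in\operatorname{relint}\operatorname{conv}T_u$. Let $R_t$ be the cell of the regular subdivision induced by $f_t$ with $\boldsymbol\xi_t\in\operatorname{relint}\operatorname{conv}R_t$. The function $\check f_t$ is affine on $\operatorname{conv}R_t$ and equals $f_t$ on $R_t$.

The cell $R_t$ minimizes $f_t$ minus an affine function, so it is a tree relation. By (T2), its $i$-th projection is a face. The hull of this face contains $\xi_{u_{ti}}$ in its relative interior, so the face is $T_{u_{ti}}$.

*Step 3: the vertex is central.* Each $T_u$ is a unary tree relation, so $\operatorname{aff}T_u$ has a central point. Choose any such point $\eta_u$ for each $u$. By Step 1, $\boldsymbol\eta_t\in\operatorname{aff}R_t$ for every $t$. For small $\varepsilon$, both points $\boldsymbol\xi\pm\varepsilon(\boldsymbol\eta-\boldsymbol\xi)$ are therefore feasible, and the objective of (10) is affine between them. Both are optimal, and since $\boldsymbol\xi$ is a vertex, $\boldsymbol\eta=\boldsymbol\xi$.

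So $\xi_u$ is the only central point of $\operatorname{aff}T_u$. An affine map with a one-point fiber is injective. Hence the bits of $T_u$ jointly distinguish all points of $\operatorname{aff}T_u$.

*Step 4: the cells are cubes.* It follows that $T_u$ and $R_t$ are affinely isomorphic to the reduced forms of $Z(T_u)$ and $Z(R_t)$. The relative interior points $\xi_u$ and $\boldsymbol\xi_t$ correspond to $(\frac12,\dots,\frac12)$. By Lemma 16, these reduced forms are full cubes. In particular, $|T_u|$ is a power of two.

Let $\mu_u$ be uniform on $T_u$, and let $\pi_t$ be uniform on $R_t$. Two bits of $T_{u_{ti}}$ that are neither equal nor complementary remain so on $R_t$, because $R_t$ projects onto $T_{u_{ti}}$. The coordinates of the cube $T_{u_{ti}}$ are thus distinct coordinates of the cube $R_t$, up to complementation. So the $i$-th marginal of $\pi_t$ is $\mu_{u_{ti}}$.

Finally, $\pi_t$ has barycenter $\boldsymbol\xi_t$, so its cost is $\check f_t(\boldsymbol\xi_t)$. Hence $\boldsymbol\mu$ attains the lower bound (10) and is optimal. □

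### 6.4 Proof of Theorems 4 and 6

Let $\Gamma$ be rigid. If some tree relation is a one-in-three relation, then $\Gamma$ is universal by Lemmas 12(b) and 14(c) and Proposition 10. Otherwise, Proposition 17 applies and gives bounded denominators with $q=2^{\lfloor\log_2|K|\rfloor}$. Lemma 11 extends the alternative to all languages.

To see that the cases exclude each other, encode the system $x_j=j$, $j=1,\dots,n$. At a $1/q$-integral optimum, the sums in (U1) take a number of distinct values bounded independently of $n$. This is impossible for large $n$.

It remains to prove decidability. By Lemma 11 and the dichotomy, we may assume that $\Gamma$ is rigid. With $q$ as above, let $\Gamma_q$ be the language whose labels are the $1/q$-integral points of $\Delta(K)$ and whose functions are the $\hat f$. The inclusions of $K$ in this label set, and of this label set in $\Delta(K)$, give morphisms in both directions. So corresponding relaxations have equal values. Therefore $\Gamma$ is non-universal exactly when the relaxation of $\Gamma_q$ is always tight.

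By [8], the relaxation of a finite-valued language is always tight if and only if there is a random commutative binary operation $\circ$ on its labels with $\mathbb E f(\mathbf k\circ\mathbf l)\le\frac12(f(\mathbf k)+f(\mathbf l))$ for all $f,\mathbf k,\mathbf l$. This is a finite system of linear inequalities. □

Denominators larger than 2 do occur for rigid languages. On $K=\{0,1\}^2$, take the unary functions $\pm k_1,\pm k_2$, which ensure rigidity, and $f(k,l)=|k_1-l_2|+|k_2+l_1-1|$. Replacing each $\mu_u$ by the product of its two marginals does not increase the cost and turns (2) into a two-label pairwise relaxation. So the denominators are bounded. But the zeros of $f$ form a cyclic permutation of $K$, and on a directed 5-cycle the only optimum is uniform on all four labels.

## 7 Explicit Criteria

### 7.1 Pairwise Costs with Arbitrary Unary Costs

*Proof of Theorem 7.* Let $a_1,a_2,a_3$ be a separated triple. Suppose that the threshold set containing $a_i$ is $\{k\mid f_i(k,l_i)-f_i(k,l_i')<\tau_i\}$, after transposing $f_i$ if necessary. Form a star with three leaves. Use large unary costs to restrict its center to the triple and leaf $i$ to $\{l_i,l_i'\}$. On edge $i$, put the cost

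$$f_i(k,l)+\tau_i[\![l=l_i']\!]-\min\{f_i(k,l_i),\,f_i(k,l_i')+\tau_i\},$$

which differs from $f_i$ only by unary costs. On the allowed labels it is non-negative, and it vanishes exactly when the conditions $k=a_i$ and $l=l_i$ are both true or both false. By (F1), the star defines a one-in-three relation on its leaves. Proposition 10 applies.

Now assume that there is no separated triple. Choose one set from each complementary pair of threshold sets, and let $z_1,\dots,z_s$ be their indicators. Every difference lies in the span of $1,z_1,\dots,z_s$. Applying this to the rows and columns of $f(k,l)-f(k,l_0)-f(k_0,l)+f(k_0,l_0)$ gives

$$f(k,l)=\sum_{i,j}M_{ij}z_i(k)z_j(l)+\text{unary costs}.\tag{11}$$

Move the unary costs to the objects. Call two labels equivalent if all $z_i$ agree on them. Each object needs only a cheapest label from each class. There are two cases.

*Case 1: two threshold sets cross,* meaning that $(z_1,z_2)$, say, takes all four values. Choose one label for each value, and regard these labels as the corners of a square. No threshold set separates a corner from both its neighbors, since the three would form a separated triple. So on the corners, every threshold set is constant or agrees with $z_1$ or $z_2$ up to complementation. In particular, it contains an even number of corners. Changing the representative of one corner therefore cannot change its membership. It follows that $s=2$.

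A difference cannot involve both $z_1$ and $z_2$, because a single class would then be a threshold set. Thus each column of $M$, and also the sum of its two columns, has at most one non-zero entry. So $M$ has at most one non-zero row and, symmetrically, at most one non-zero column.

Replace each object by two objects with labels $z_1,z_2\in\{0,1\}$, and let its unary cost become a pairwise cost between them. Each term (11) now joins just two of the new objects, and the relaxation is unchanged.

*Case 2: no two threshold sets cross.* Take an inclusion-minimal threshold set $A$ and a label $a\in A$. From each complementary pair choose the set containing $a$. Every chosen set $B$ contains $A$; otherwise, as $A$ and $B$ do not cross, $B$ or its complement would be a proper subset of $A$. If two chosen sets $B,C$ were incomparable, then $B\cup C=K$, and $a$ would form a separated triple with any $b\notin B$ and $c\notin C$. So the chosen sets form a chain $z_1\le\dots\le z_s$, which orders the classes linearly.

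The proper sublevel sets of a difference are nested, so they are all initial segments or all final segments. Hence every difference is monotone. Comparing adjacent classes in the first argument shows that each row of $M$ is non-negative or non-positive. Comparing the two extreme classes in the second argument shows the same for the vector of row sums. Therefore $M\ge0$ or $M\le0$.

The rest of this case is the binarization of submodular and supermodular costs, as in [13]. A distribution on the classes is determined by numbers $0\le y_{u1}\le\dots\le y_{us}\le1$, where $y_{ui}=z_i(\mu_u)$, and unary costs are affine in them. For $U$ uniform on $[0,1]$, the coupling $z_i(k)=[\![U\le y_{ui}]\!]$, $z_j(l)=[\![U\le y_{vj}]\!]$ maximizes all expectations of $z_i(k)z_j(l)$ at once. Using $1-U$ on one side minimizes them all. So the relaxed cost of (11) is the sum of the relaxed costs of its products. The inequalities $y_{ui}\le y_{u,i+1}$ are two-label constraints that forbid the pair $(1,0)$.

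In both cases we obtain, in linear time, an equivalent pairwise relaxation with two labels. It has a half-integral optimum, which one minimum cut finds [1], with forbidden pairs represented by infinite capacities. □

### 7.2 Metric Costs

*Proof of Corollary 8.* If $d$ embeds in the line, all differences are monotone. No threshold set then separates the middle label of a triple from the other two.

Conversely, suppose that there is no separated triple. The difference $d(\cdot,k)-d(\cdot,l)$ distinguishes $k$ from $l$, so all classes are singletons. In Case 1, the symmetric matrix $M$ would have at most one non-zero entry, so all differences would depend on a single $z_i$, which is impossible. So Case 2 holds. For labels $a<b<c$, the difference $d(\cdot,a)-d(\cdot,b)$ is monotone and increases from $a$ to $b$. Hence $d(c,a)-d(c,b)\ge d(a,b)$. By the triangle inequality, $d$ is additive along the order, so it embeds in the line. □

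*Proof of Theorem 9.* Following Karzanov [7], choose a triple $a,b,c$ without a median and of least perimeter. Put

$$e_a(k)=\tfrac12\big(d(b,k)+d(c,k)-d(b,c)\big)\ge0,\qquad r_a=e_a(a),$$

and define $e_b,e_c,r_b,r_c$ symmetrically. All $r_i$ are positive, since none of $a,b,c$ is a median.

First, $I(a,c)\cap I(b,c)=\{c\}$. Any other label $c'$ in this set would give a triple $a,b,c'$ of smaller perimeter, whose median would be a median of $a,b,c$.

Second, every $v\in I(b,c)$ satisfies $b\in I(a,v)$ or $c\in I(a,v)$. Indeed, if $b\notin I(a,v)$, then $a,v,c$ has smaller perimeter. Its median lies in $I(a,c)\cap I(b,c)$ and so equals $c$.

Third, every label $k$ has $e_i(k)\ge r_i$ for some $i\in\{a,b,c\}$. If $e_a(k)<r_a$, then $k,b,c$ has smaller perimeter and thus a median $v$. By symmetry, assume $b\in I(a,v)$. Then

$$d(a,k)+d(k,c)=d(a,k)+d(k,v)+d(v,c)\ge d(a,v)+d(v,c)=d(a,b)+d(b,c),$$

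which says that $e_b(k)\ge r_b$.

Consequently $\omega=e_a/r_a+e_b/r_b+e_c/r_c\ge1$. If $\omega(k)=1$, then, say, $e_a(k)=r_a$ and $e_b(k)=e_c(k)=0$. This gives $d(a,k)=r_a+e_b(k)+e_c(k)-e_a(k)=0$. So $\operatorname{argmin}\omega=\{a,b,c\}$, and on this set $e_i/r_i$ is the indicator of $i$.

Up to constants, the $e_i$ are non-negative combinations of the unary functions of the language. We can therefore restrict any object to $\{a,b,c\}$ and give it an arbitrary unary cost there. The metric on these three labels does not embed in the line, so it has a separated triple by the preceding proof. The star of §7.1 then defines a one-in-three relation. The functions $d(k,\cdot)$ define the singletons, and Proposition 10 applies. □

## 8 Conclusion

The hardness that Průša and Werner found for Potts costs holds for every finite-valued language whose relaxation does not have bounded denominators. There is no intermediate behavior: if the optimal solutions need arbitrarily large denominators, then they encode every rational polytope, and the encoding takes linear time.

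In the bounded case, our theorem rules out encodings of the form in Definition 3, but it is not a running-time bound. We obtain a minimum cut algorithm only in the setting of Theorem 7. Whether every language with bounded denominators admits a comparably fast algorithm is left open. So is the extension to infinite costs, where the subdivision used in Lemma 15 need not cover the whole product of faces.

## References

1. Boros, E., Hammer, P.L.: Pseudo-Boolean optimization. Discrete Applied Mathematics 123(1-3), 155–225 (2002)
2. Chekuri, C., Khanna, S., Naor, J., Zosin, L.: A linear programming formulation and approximation algorithms for the metric labeling problem. SIAM J. Discrete Mathematics 18(3), 608–625 (2005)
3. Cohen, D.A., Cooper, M.C., Jeavons, P.G.: An algebraic characterisation of complexity for valued constraints. In: Principles and Practice of Constraint Programming (2006)
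4. Ding, M., Kyng, R., Zhang, P.: Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587 (2022)
5. Hirai, H.: Tight spans of distances and the dual fractionality of undirected multiflow problems. J. Combinatorial Theory, Series B 99(6) (2009)
6. Karzanov, A.V.: Polyhedra related to undirected multicommodity flows. Linear Algebra and its Applications 114/115 (1989)
7. Karzanov, A.V.: Hard cases of the multifacility location problem. Discrete Applied Mathematics 143 (2004)
8. Kolmogorov, V., Thapper, J., Živný, S.: The power of linear programming for general-valued CSPs. SIAM J. Computing 44(1), 1–36 (2015)
9. Průša, D., Werner, T.: Universality of the local marginal polytope. In: Conf. on Computer Vision and Pattern Recognition, pp. 1738–1743 (2013)
10. Průša, D., Werner, T.: How hard is the LP relaxation of the Potts min-sum labeling problem? In: EMMCVPR, LNCS 8932, pp. 57–70 (2015)
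11. Průša, D., Werner, T.: LP relaxation of the Potts labeling problem is as hard as any linear program. IEEE Trans. Pattern Analysis and Machine Intelligence 39(7) (2017)
12. Průša, D., Werner, T.: Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. SIAM J. Optimization 29(3) (2019)
13. Shekhovtsov, A., Kolmogorov, V., Kohli, P., Hlaváč, V., Rother, C., Torr, P.: LP-relaxation of binarized energy minimization. Research Report CTU–CMP–2007–27, Czech Technical University (2008)
14. Thapper, J., Živný, S.: The complexity of finite-valued CSPs. J. ACM 63(4) (2016)
15. Wainwright, M.J., Jordan, M.I.: Graphical models, exponential families, and variational inference. Foundations and Trends in Machine Learning 1(1-2), 1–305 (2008)
16. Werner, T.: A linear programming approach to max-sum problem: A review. IEEE Trans. Pattern Analysis and Machine Intelligence 29(7), 1165–1179 (2007)
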